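\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\onorm}[1]{\left\|#1\right\|_{\Omega}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Depth versus Gating in Approximating Natural Functions\\ with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that one-hidden-layer maxout networks, oblique decision forests, and all other sums of affine functions gated by polyhedra need size $d^{\Omega(\log d/\log\log d)}$ to approximate the indicator of the Euclidean ball in $\R^d$ to constant accuracy, under a distribution for which a 3-layer ReLU network of polynomial width suffices. Nothing is assumed about the magnitude of the weights, and the rank of the units and the depth of the trees are limited only by the total size. The bound improves to $\exp(d^{1/3})$ if the function computed has bounded values and slopes, again with arbitrary weights. A superpolynomial bound also holds for the $L_1$ ball. The main tool is a theorem which removes large weights from such a model without making it deeper.
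\end{abstract}

\section{Introduction}

Deep neural networks outperform shallow ones on a wide range of tasks, and a basic goal of the theory is to identify the functions for which depth is needed. \citet{eldan2016} showed that a third layer can save exponentially many neurons. \citet{safran2017} argued that such results are most informative when the target is \emph{natural}, and proved that the indicator of the Euclidean ball is already hard for 2-layer networks, whatever their weights. They also gave a polynomial lower bound for functions of the $L_1$ norm, and conjectured that it is far from tight.

These proofs use the fact that each hidden neuron sees the input along a single direction. Many standard shallow predictors do not have this limitation. A maxout unit \citep{goodfellow2013}, a decision tree with oblique splits, and a mixture of linear experts with hard linear routing all use many hyperplanes to \emph{gate} the input, and then apply an affine function. One such unit can depend on all directions at once, and it computes a conjunction for which a ReLU network would use a second hidden layer. It is therefore reasonable to ask whether natural functions need depth, or whether one layer of gated units is enough.

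A full answer should allow arbitrary weights. This is a real difficulty, since a bounded function can be a sum of enormous terms which nearly cancel, and then it does not help to know that each term is weakly correlated with the target. Even for 2-layer ReLU networks on bounded domains, this issue was posed as an open problem by \citet{safran2019} and was settled only recently. Gated units can cancel in many more ways, because their cells may share, or nearly share, faces of every dimension.

In this paper we study \emph{polyhedral networks}, that is, sums of affine functions multiplied by indicators of polyhedra. They include all the models above. We show the following:
\begin{itemize}
\item The indicator of the Euclidean ball cannot be approximated to constant accuracy by polyhedral networks of size $d^{c\log d/\log\log d}$, with no restriction on the weights. The distribution is radial and supported in the ball of radius $2$, and a 3-layer ReLU network attains error $\epsilon$ with width $\mathrm{poly}(d/\epsilon)$.
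\item If the function computed has bounded values and slopes, the required size is at least $\exp(d^{1/3})$, still with arbitrary weights. For a forest with constant leaves, this only asks that its predictions be bounded. In the other direction, size $\exp(O(\sqrt d\log d))$ suffices.
\item A superpolynomial bound also holds for the $L_1$ ball and for $\bx\mapsto[\norm{\bx}_1-1]_+$, the example singled out by \citet{safran2017}.
\item Behind these results is a theorem which does not refer to the target. Any polyhedral network with a bounded second moment agrees with one of controlled size and weights, outside a controlled number of tiny convex sets.
\end{itemize}

\subsubsection*{Related Work}

Several lower bounds for 2-layer networks assume an exponential or subexponential bound on the weights \citep{daniely2017,safran2025,bortolotto2026}, while \citet{eldan2016} avoid this by using a heavy-tailed distribution. \citet{zhu2026} allow arbitrary weights on domains of polynomial radius. One of their arguments recovers a 2-layer ReLU network from its breakpoints along a few lines, and it is the closest precedent for our removal of large weights. In their setting the jump in slope across a hyperplane is one number, whereas in ours it is again a polyhedral network. All these results concern sums of ridge functions. Their $\exp(\Omega(d))$ form does not carry over to our problem (Thm.~\ref{thm:upper}).

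Polyhedral networks can be approximated by 3-layer ReLU networks of comparable size, so lower bounds for depth 3 apply to them. \citet{safran2026} proves such bounds with arbitrary weights, but for a specially constructed target and a distribution at exponential radius. When all scales are polynomial, superpolynomial bounds for general depth 3 remain open, and for larger depths they meet barriers from circuit complexity \citep{vardi2020}. The latter work also removes large weights, at the cost of roughly tripling the depth, which we cannot afford.

For gated models, counting linear regions \citep{montufar2021} gives only polynomial bounds at polynomial accuracy. \citet{de2023} show that a \emph{single} polytope needs $2^{\Theta(\sqrt d)}$ facets to approximate a ball under the Gaussian measure. We are not aware of an earlier superpolynomial lower bound for signed sums of polytopes which allows arbitrary weights and keeps all scales polynomial.

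Our proofs borrow several ideas. Splitting on a constraint shared by many terms comes from the conversion of DNF formulas to decision trees \citep{bshouty1996}. Clustering with radii that grow with the number of points is the idea of Cartan's covering lemma \citep{cartan1928}. Nested random subfamilies are used in probabilistic polynomials for the OR function \citep{aspnes1994}. Integrating over a polytope by repeated use of the divergence theorem is classical \citep{barvinok1993,lasserre1998}.

\section{Preliminaries}

Bold-faced letters denote vectors, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural unless marked otherwise. We write $B$ for the unit ball of $\R^d$ and $\Omega=2B$. For an affine function $\ell$ we set $\onorm{\ell}=\max_\Omega|\ell|=|\ell(\mathbf 0)|+2\norm{\nabla\ell}$. Throughout, $d$ exceeds a universal constant, and null sets are ignored.

\textbf{Polyhedral networks.} A \emph{constraint} is an inequality $\ell>0$, where $\ell$ is a non-zero affine function. A \emph{polyhedral network} has the form
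\[
F(\bx)=\sum_{j=1}^M L_j(\bx)\prod_{\ell\in\mathcal L_j}\one\{\ell(\bx)>0\},
\]
where the $L_j$ are arbitrary affine functions and each $\mathcal L_j$ is a set of at most $N$ constraints, $N\ge1$. Its \emph{size} is $MN$ and its \emph{weight} is $\sum_j\onorm{L_j}$. If all the $L_j$ are constant, we call it a \emph{step function}. A 2-layer ReLU network of width $w$ has size $w$. A linear combination of $w$ maxout units, each a maximum of $r$ affine functions, has size at most $wr^2$. A sum of oblique decision trees with $n$ leaves in total has size at most $n^2$, whether the leaves hold constants or affine functions.

Near almost every $\bx$, the function $F$ equals an affine function $F_\bx$. We say that \emph{the pieces of $F$ are bounded by $A$} if $\onorm{F_\bx}\le A$ for almost all $\bx\in\Omega$. This is a property of the function and not of its parameters. For a step function it says that $|F|\le A$. For a continuous $F$ it holds with $A=\sup_\Omega|F|+4\,\mathrm{Lip}(F)$.

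\textbf{Approximation error.} The error of $F$ for a target $f$ under a distribution $\nu$ is $\E_{\nu}(F-f)^2$. We let $\mu$ be the distribution with a uniformly random direction and an independent norm uniform on $[0,2]$, as in the experiment of \citet{safran2017}. Inequalities between distributions refer to their densities.

\section{Indicators of $L_2$ Balls}\label{sec:ball}

Our main result is that gating does not remove the need for depth, however large the weights are.

\begin{theorem}[Inapproximability with arbitrary weights]\label{thm:main}
There is a universal constant $c>0$, and for every large $d$ a radial distribution $\nu$ with $\mu/d\le\nu\le7d^{50}\mu$, such that every polyhedral network $F$ of size at most $d^{c\log d/\log\log d}$ satisfies
\[
\E_{\bx\sim\nu}\big(F(\bx)-\one\{\norm{\bx}\le1\}\big)^2\ \ge\ \frac15 .
\]
In particular, its error under $\mu$ is at least $d^{-51}$.
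\end{theorem}

The proof gives $1/4-o(1)$ in place of $1/5$, so these networks barely improve on the constant $1/2$. We have not optimized the exponent $50$. A mild condition on the function yields a much larger bound.

\begin{theorem}[Inapproximability with bounded pieces]\label{thm:pieces}
The same conclusion holds, for the same $\nu$, for every polyhedral network of size at most $\exp(d^{1/3})$ whose pieces are bounded by $\exp(d^{2/3})$.
\end{theorem}

The proofs appear in Subsection~\ref{sub:main}, and that of Thm.~\ref{thm:main} has three parts. First, we construct a radial test function which is well correlated with the ball, but almost uncorrelated with every polyhedron. This settles the case of moderate weights. Second, we replace $F$ by a network $F'$ of moderate weight, which differs from it only on tiny convex sets (Sec.~\ref{sec:weights}). On those sets $F'$ may be large enough to affect the correlation, so the third part deletes them from the test function. A tiny convex set either has a small neighborhood, which we avoid, or lies in a very thin slab. We cancel all the thin slabs together by multiplying by a step function of moderate weight.

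To complement the lower bounds, we note that a third layer makes the problem easy, and that gating alone does help to some extent.

\begin{theorem}[Approximability]\label{thm:upper}
For any $\epsilon\in(0,1)$, the indicator of $B$ can be approximated to error $\epsilon$ under $\nu$ by a 3-layer ReLU network of width $\mathrm{poly}(d/\epsilon)$, and by a $\{0,1\}$-valued polyhedral network of size $\exp(O(\sqrt d\log(d/\epsilon)))$.
\end{theorem}

\begin{proof}
Let $\tau=\epsilon/(7d^{50})$. It suffices to give a $[0,1]$-valued function which is correct whenever $|\norm{\bx}-1|>\tau$. For the first claim we follow \citet{safran2017}: one hidden layer approximates $\sum_ix_i^2$ to within $\tau/2$, and the next applies a ramp.

The second claim uses the standard block construction for depth-3 circuits. Split the coordinates into at most $n=\lceil\sqrt d\rceil$ blocks of size at most $n$, and put $\tau'=\tau/(3d)$. In block $b$, let $r_b$ be the largest inner product with a point of a $\tau'$-net of the unit sphere, of size at most $(3/\tau')^n$. Round each $r_b$ up to a multiple $i_b\tau'$. This is within $3\tau'$ of the norm of the block, so it suffices to output $1$ exactly when $\sum_b(i_b\tau')^2\le1$. The indicator of one tuple $(i_b)$ is $\prod_b(\one\{r_b\le i_b\tau'\}-\one\{r_b\le(i_b-1)\tau'\})$. It expands into at most $2^n$ terms with at most $n(3/\tau')^n$ constraints each, and at most $(3/\tau')^n$ tuples are accepted.
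\end{proof}

\section{$L_1$ Radial Functions}

We now turn to the $L_1$ norm. The function $[\norm{\bx}_1-1]_+$ is computed exactly by a 3-layer ReLU network of width $2d$, and the lower bound of \citet{safran2017} for 2-layer ReLU networks is polynomial in the inverse error. The next theorem rules out every polynomial in the dimension and the inverse error, even for polyhedral networks.

\begin{theorem}\label{thm:l1}
There is a universal constant $c'>0$, and for every large $d$ a continuous distribution on $\{\norm{\bx}_1\le3\}$, under which every polyhedral network of size at most $d^{c'\log d/\log\log d}$ has error at least $1/6$ for $\one\{\norm{\bx}_1\le1\}$, and at least $d^{-1/4}$ for $[\norm{\bx}_1-1]_+$.
\end{theorem}

\begin{proof}
Let $m=\lfloor d^{1/700}\rfloor$, and let $\mu,\nu,B$ refer to $\R^m$. Choose $c'$ so that Thm.~\ref{thm:main} applies in $\R^m$ to three times the stated size.

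First consider $H(\by)=[\norm{\by}-1]_+$ on $\R^m$, and let $s=m^{-52}$. Suppose that $G$ has the stated size and $\E_\mu(G-H)^2\le s^3$. Define
\[
\tilde G(\by)=1-\frac{G(\by)-(1+s)\,G(\by/(1+s))}{s}.
\]
With $H$ in place of $G$, this is a ramp which differs from $\one_B$ only when $1<\norm{\by}<1+s$. The law of $\by/(1+s)$ is at most $(1+s)\mu$. Hence $\|\tilde G-\one_B\|_{L_2(\mu)}\le4\sqrt s$, contradicting Thm.~\ref{thm:main}. So every such $G$ has $\E_\nu(G-H)^2\ge s^3/m=m^{-157}$.

By \citet{figiel1977}, if $d\ge Cm\tau^{-3}$ there is a linear map $T:\R^m\to\R^d$ with $|\norm{T\by}_1-\norm{\by}|\le\tau\norm{\by}$ for all $\by$. Take $\tau=m^{-200}$, and let $\bx=T\by+\bz$, where $\by\sim\nu$ and $\bz$ is independent and uniform in the $L_1$ ball of radius $\tau$. Then $|\norm{\bx}_1-\norm{\by}|\le3\tau$. For fixed $\bz$, the map $\by\mapsto F(T\by+\bz)$ is a polyhedral network no larger than $F$. The first target differs from $\one_B(\by)$ with probability at most $21m^{50}\tau$, and the second differs from $H(\by)$ by at most $3\tau$. The two errors are therefore at least $1/6$ and $m^{-158}\ge d^{-1/4}$.
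\end{proof}

\section{Removing Large Weights; Polyhedral Networks}\label{sec:weights}

The following two results do not depend on the target.

\begin{theorem}[Weight reduction]\label{thm:reduce}
Let $S\ge d$, let $t\ge2$ and $k$ be integers with $t^k>S$, and let $0<\sigma\le S^{-10}$. Let $F$ be a polyhedral network of size at most $S$ with $\E_\mu F^2\le d$. Then there is a polyhedral network $F'$ with at most $S^{10tk}$ terms, at most $2kS$ constraints per term, and weight at most
\[
S^{10tk}\cdot\sigma^{-15(30\log S)^k},
\]
which equals $F$ on $\Omega$ outside a union of at most $S^{10tk}$ convex sets, each of $\mu$-measure at most $\sigma$.
\end{theorem}

\begin{theorem}[Exact weight reduction]\label{thm:exact}
Let $S\ge d$. A polyhedral network of size at most $S$ whose pieces are bounded by $A$ equals, on $\Omega$, a polyhedral network with at most $4S\log S$ constraints per term and weight at most $A\cdot S^{40\log S}$.
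\end{theorem}

The idea is easiest to see for a bounded step function $f$. Fix a point $\bz$, and write $f(\bx)$ as $f(\bz)$ plus the jumps met on the segment from $\bz$ to $\bx$. The jump across a hyperplane is again a step function of $\bx$. It is bounded, being a difference of two values of $f$, and it involves only the terms which use that hyperplane. If no hyperplane is used by many terms, we have made progress and can recurse. If some hyperplane is used by many terms, we cut the domain along it. Each of those terms vanishes on one side, so the cutting produces few cells.

When $f$ is bounded only on most of the domain, the jumps across two nearly coincident hyperplanes may be huge and cancel. We then group the hyperplanes into clusters, and jump over a whole cluster at once. The proofs appear in Subsections~\ref{sub:reduce} and~\ref{sub:exact}.

Each round of clustering costs a factor $O(\log S)$ in the exponent of $\sigma$. This is why Thm.~\ref{thm:main} is quasi-polynomial and not exponential. We do not know whether this loss is necessary, and the gaps between Thms.~\ref{thm:main}, \ref{thm:pieces} and~\ref{thm:upper} remain open.

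\section{Proofs}

\subsection{Some Technical Tools}

For a set $E$, let $\len_E(\bx,\bz)$ be the measure of $\{\theta\in[0,1]:\theta\bx+(1-\theta)\bz\in E\}$.

\begin{lemma}\label{lem:tools}
Let $\ell$ be a non-zero affine function, $s>0$, and $E\subseteq\Omega$ a Borel set.
\begin{enumerate}
\item[(a)] For a convex body $T$, we have $\vol\{\bx\in T:|\ell(\bx)|\le s\max_T|\ell|\}\le3ds\,\vol(T)$.
\item[(b)] $\mu\{|\ell|\le s\onorm{\ell}\}\le4\sqrt{ds}$.
\item[(c)] For independent $\bx,\bz\sim\mu$, we have $\E\,\len_E(\bx,\bz)\le8\sqrt{\mu(E)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $s<1/3$ and that the set is non-empty. The range of $\ell$ on $T$ then has length $w\ge\frac23\max_T|\ell|$. The body $T$ contains the cones joining any level set of $\ell$ in $T$ to a maximizer and to a minimizer of $\ell$. So the value of $\ell$ at a uniform point of $T$ has density at most $d/w$, and the claim follows.

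(b) The density of $\mu$ decreases with the norm, so $\mu$ is a mixture of uniform distributions on balls $\rho B$, with $\Pr(\rho\le r)\le r/2$. Since $\max_{\rho B}|\ell|\ge\frac\rho2\onorm{\ell}$, part (a) bounds the measure by $r/2+6ds/r$. Take $r=2\sqrt{3ds}$.

(c) Fix $\theta$, and by symmetry assume $\theta\ge1/2$. Let $\by=\theta\bx+(1-\theta)\bz$ and $R=\norm{\bx}$. Given $\bz$ and the direction of $\bx$, we have $\norm{\by}^2=(\theta R+\alpha)^2+\beta^2$ for fixed $\alpha,\beta$. The event $|\theta R+\alpha|\le\xi$ has probability at most $2\xi$. Off this event, $R\mapsto\norm{\by}$ has at most two monotone branches with slope at least $\xi/4$ in absolute value, so $\norm{\by}$ has density at most $4/\xi$. The event is invariant under joint rotations of $\bx$ and $\bz$. Hence $\Pr(\by\in E)\le2\xi+8\mu(E)/\xi$, and we optimize over $\xi$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:reduce}}\label{sub:reduce}

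A \emph{region} is the part of $\Omega$ on which finitely many constraints hold. The following lemma is one round of the recursion.

\begin{lemma}\label{lem:round}
Let $S\ge d$, $t\ge2$ and $0<\sigma\le S^{-10}$. Let $Q$ be a region, and let $f$ be a step function with at most $M$ terms and at most $N$ constraints per term, where $MN\le S$. Suppose that $E=\{\bx\in Q:|f(\bx)|>1\}$ has $\mu(E)\le\sigma^{30\log S}$. Then, outside at most $S^{8t}$ convex sets of $\mu$-measure at most $\sigma$ each,
\[
f\cdot\one_Q=\sum_ia_i\one_{Q_i}+\sum_if_i\cdot\one_{Q_i'},
\]
with at most $S^{8t}$ summands in total. Here $|a_i|\le1$, and each region is obtained from $Q$ by adding at most $2S$ constraints. Each $f_i$ is a step function with at most $M/t$ terms and at most $N$ constraints per term, and $\mu\{\bx\in Q_i':|f_i(\bx)|>2\}\le\sigma$.
\end{lemma}

\begin{proof}
Put $\eta=\sigma^4$ and $m=\lfloor\log_2S\rfloor$, so that $\mu(E)\le\eta^{4m+20}$.

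\emph{Step 1: Cutting along shared constraints.} Normalize all constraints so that $\onorm{\ell}=1$. Call $\ell'$ \emph{near} $\ell$ if $\onorm{\ell'-\ell}\le8\eta$ or $\onorm{\ell'+\ell}\le8\eta$. Suppose that for some constraint $\ell$ of $f$, more than $M/(2t)$ terms have a constraint near $\ell$. Split the current region into its parts with $\ell>8\eta$ and with $\ell<-8\eta$. Declare the slab between them exceptional; its measure is at most $\sigma$ by Lemma~\ref{lem:tools}(b).

On each part, every constraint near $\ell$ has a constant sign. Delete it if it holds, and delete its term if it fails. Each of the terms in question is deleted on at least one part, so one part, which we call \emph{light}, loses more than $M/(4t)$ terms. Repeat on both parts for as long as possible, keeping $M$ fixed.

Every split removes a constraint from both parts, so the resulting tree has depth at most $S$. A path from the root enters fewer than $4t$ light parts, and is determined by the times at which it does so. So there are at most $(S+1)^{4t}\le S^{5t}$ leaves. Declare the leaves of measure at most $\sigma$ exceptional. Fix a remaining leaf $Q'$, and let $f$ now denote the simplified formula on it. Each of its constraints is near constraints of at most $M/(2t)$ terms.

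\emph{Step 2: Restricting to segments.} Choose $\bz\in Q'\setminus E$ such that $|\ell(\bz)|>\eta$ for all constraints $\ell$ of $f$, and
\begin{equation}\label{eq:goodz}
\E_{\bx\sim\mu}\,\len_E(\bx,\bz)\le32\,\eta^{2m+10}/\sigma .
\end{equation}
This is possible, since by Lemma~\ref{lem:tools}(b,c) and Markov's inequality the excluded points have measure at most $\mu(E)+4S\sqrt{d\eta}+\sigma/4<\sigma$.

For $\bv\in\R^d$ write $u_\bv(\bx)=\inner{\bv,\bx-\bz}$. For a constraint $\ell$, define $\bv_\ell$ by $\ell/\ell(\bz)=1-u_{\bv_\ell}$, and let $\mathcal C_0$ be the set of these vectors. Note that $|u_{\bv_\ell}|\le1+1/\eta$ on $\Omega$. For $\bx\in Q'$ and $\tau\ge1$ define
\[
g_\bx(\tau)=f\big(\bz+(\bx-\bz)/\tau\big).
\]
The point on the right lies in $Q'$. It satisfies the constraint $\ell$ if and only if
\begin{equation}\label{eq:bit}
\ell(\bz)\cdot\big(\tau-u_{\bv_\ell}(\bx)\big)>0 .
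\end{equation}
Thus $g_\bx$ is constant between the \emph{breakpoints} $u_\bv(\bx)$, $\bv\in\mathcal C_0$. It equals $f(\bx)$ at $\tau=1$, and $f(\bz)$ for large $\tau$.

If $\norm{\bv_\ell-\bv_{\ell'}}\le\eta$, then $\ell/\ell(\bz)$ and $\ell'/\ell'(\bz)$ have norms at least $1$ and differ by at most $4\eta$ on $\Omega$. In that case $\ell'$ is near $\ell$.

\emph{Step 3: Clustering.} Let $r_i=\eta^2(\eta/100)^{m-i}$ for $0\le i\le m$. Given $\mathcal C_i$, join two of its points if their distance is at most $5r_i/\eta$, which equals $r_{i+1}/20$ for $i<m$. The isolated points of this graph are the \emph{centers of level $i$}. For $i<m$, take a maximal matching, and let $\mathcal C_{i+1}$ contain one endpoint of each of its edges. Then $|\mathcal C_{i+1}|\le|\mathcal C_i|/2$, so $|\mathcal C_m|\le1$.

By maximality, a non-isolated point of $\mathcal C_i$ is within $r_{i+1}/10$ of $\mathcal C_{i+1}$. Following these links upwards, every $\bv\in\mathcal C_0$ is within $r_i/8$ of a center of some level $i$. For a center $\bc$ of level $i$, put $r_\bc=r_i$ and $I_\bc=[u_\bc(\bx)-r_\bc,\,u_\bc(\bx)+r_\bc]$.

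Consider the non-zero affine functions among $u_\bv-1$ and $u_\bv-u_{\bv'}+b$, where $\bv,\bv'\in\mathcal C_0$ and $b\in\{0,\pm r_0,\dots,\pm r_m\}$. There are at most $S^3$ of them. For each such function $q$, declare the slab $\{|q|\le\eta\onorm{q}\}$ exceptional. These slabs have total measure at most $4S^3\sqrt{d\eta}\le\sigma/2$. Call $\bx\in Q'$ \emph{generic} if it avoids them. Since $\onorm{q}\ge\max\{|q(\bz)|,2\norm{\nabla q}\}$, a generic $\bx$ satisfies
\[
|u_\bv(\bx)-1|>\eta,\qquad|u_\bv(\bx)-u_{\bv'}(\bx)+b|>\eta\max\{|b|,\,2\norm{\bv-\bv'}\},
\]
the latter whenever its right-hand side is non-zero. For generic $\bx$ we obtain four properties.
\begin{enumerate}
\item[(i)] Every breakpoint lies in some $I_\bc$, because $\norm{\bx-\bz}\le4$. No $I_\bc$ contains $1$, because $r_\bc<\eta$.
\item[(ii)] The endpoints of $I_\bc$ are at distance more than $\eta r_\bc$ from all breakpoints.
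\item[(iii)] If $u_\bv(\bx)\in I_\bc$, then $\norm{\bv-\bc}\le r_\bc/(2\eta)\le\eta$.
\item[(iv)] Intervals of the same level $i$ are disjoint, since their midpoints are more than $10r_i$ apart. If $\bc'$ has a higher level than $\bc$, then $I_\bc$ is contained in $I_{\bc'}$ or disjoint from it, by (ii) and $\eta r_{\bc'}\ge100r_\bc$.
\end{enumerate}

\emph{Step 4: The decomposition.} By (i) and (iv), the maximal intervals are disjoint and cover the breakpoints. Telescoping gives, for generic $\bx$,
\begin{equation}\label{eq:telescope}
f(\bx)=f(\bz)+\sum_\bc\one\{I_\bc\text{ is maximal},\ u_\bc(\bx)>1\}\cdot\Big(g_\bx\big(u_\bc(\bx)-r_\bc\big)-g_\bx\big(u_\bc(\bx)+r_\bc\big)\Big).
\end{equation}
By (iii), $I_\bc$ can lie in a higher interval $I_{\bc'}$ only if $\norm{\bc-\bc'}\le r_{\bc'}/(2\eta)$. Each level has at most one such $\bc'$, since centers of level $i$ are more than $5r_i/\eta$ apart. Maximality says that for each of these $\bc'$, either $u_\bc-u_{\bc'}>r_{\bc'}$ or $u_\bc-u_{\bc'}<-r_{\bc'}$ at $\bx$. So the indicator in Eq.~(\ref{eq:telescope}) is a sum of at most $2^m\le S$ indicators of regions, each obtained from $Q'$ by adding at most $m+1$ constraints.

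By (iii) again, a term of $f$ cancels in the difference in Eq.~(\ref{eq:telescope}) unless it has a constraint $\ell$ with $\norm{\bv_\ell-\bc}\le\eta$. By Steps 1 and 2, at most $M/(2t)$ terms have such a constraint. Keep only these terms, and substitute $\tau=u_\bc(\bx)\pm r_\bc$ in Eq.~(\ref{eq:bit}). Each constraint becomes a constraint on $\bx$. Hence the difference equals a step function $f_\bc(\bx)$ with at most $M/t$ terms and at most $N$ constraints per term.

\emph{Step 5: Bounding $f_\bc$.} Suppose that $\bx$ is generic, $u_\bc(\bx)>1$ and $|f_\bc(\bx)|>2$. Then $|g_\bx(\tau)|>1$ at an endpoint $\tau$ of $I_\bc$. By (ii), the same holds on $[\tau,\tau+\eta r_0]\subseteq[1,2/\eta]$. Since $r_0\ge\eta^{2m+2}$, we get
\[
\len_E(\bx,\bz)\ge\eta^3r_0/4\ge\eta^{2m+6}.
\]
By Eq.~(\ref{eq:goodz}), such points $\bx$ have measure at most $32\eta^4/\sigma\le\sigma/2$. The non-generic points add at most $\sigma/2$.

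Each leaf contributes at most $S^2+1$ summands and at most $S^3$ exceptional sets, and Step 1 creates fewer slabs than leaves. This gives the stated counts.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:reduce}]
Let $\sigma_j=\sigma^{(30\log S)^{k-j}}$ for $0\le j\le k$, and put $\gamma=\sigma_0$. We first show that
\begin{equation}\label{eq:slopes}
\mu\{\bx:\onorm{F_\bx}>\gamma^{-15}\}\le\gamma .
\end{equation}
Let $\tau=\gamma^4$ and $E=\{|F|>\gamma^{-6}\}$, so that $\mu(E)\le d\gamma^{12}$. Draw $\bx,\bz\sim\mu$ independently. By Lemma~\ref{lem:tools} and Markov's inequality, the following all hold except with probability $O(S\sqrt d\,\gamma^2)\le\gamma$:
\[
\bx\notin E,\qquad\len_E(\bx,\bz)<\tau/2,\qquad|F_\bx(\bz)|\ge\tau\onorm{F_\bx},\qquad|\ell(\bx)|>2\tau\onorm{\ell}\ \text{ for all constraints }\ell.
\]
The last condition implies that $F=F_\bx$ at $\bx+\theta(\bz-\bx)$ for all $0\le\theta\le\tau$. By the second, this point lies outside $E$ for some $\theta\in[\tau/2,\tau]$. Extrapolating the affine function $F_\bx$ gives $|F_\bx(\bz)|\le4\gamma^{-6}/\tau$. Hence $\onorm{F_\bx}\le4\gamma^{-14}$, which proves Eq.~(\ref{eq:slopes}).

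Now write $F=f_0+\sum_{i=1}^dx_if_i$, where the $f_i$ are step functions with the same constraints as $F$. Since $|f_i(\bx)|\le\onorm{F_\bx}$, Lemma~\ref{lem:round} applies to $\gamma^{15}f_i$ on $\Omega$, with $\sigma_1$ in the role of $\sigma$. Apply it again, with $\sigma_2$, to each resulting step function divided by $2$, on its own region, and continue in this way. After $k$ rounds the remaining step functions have at most $S/t^k<1$ terms, so they vanish.

Round $j$ produces at most $S^{8tj}$ exceptional sets, and at most $S^{8tj}$ indicators, with coefficients at most $2^{j-1}$ in absolute value. All regions have at most $2kS$ constraints. So outside at most $S^{9tk}$ convex sets of measure at most $\sigma$, the function $f_i$ equals a step function with at most $S^{9tk}$ terms and weight at most $\gamma^{-15}S^{9tk}$. Recombining the $d+1$ functions multiplies these bounds by at most $2d+1\le S^{tk}$.
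\end{proof}

\subsection{Proof of Thm.~\ref{thm:exact}}\label{sub:exact}

We prove Lemma~\ref{lem:round} with $t=2$ and $\sigma=0$. Thus $|f|\le1$ almost everywhere on $Q$. Carry out Step 1 with $\eta=0$, so that near constraints are proportional and the discarded sets are null. In a leaf $Q'$, choose an interior point $\bz$ at which no constraint vanishes, and define $u_\bv$ and $g_\bx$ as in Step 2. For almost every $\bx\in Q'$, the breakpoints are distinct and differ from $1$. Using one-sided limits,
\[
f(\bx)=f(\bz)+\sum_{\bv\in\mathcal C_0}\one\{u_\bv(\bx)>1\}\cdot\Big(g_\bx\big(u_\bv(\bx)^-\big)-g_\bx\big(u_\bv(\bx)^+\big)\Big).
\]
The difference involves only the at most $M/4$ terms which have a constraint with $\bv_\ell=\bv$. By Eq.~(\ref{eq:bit}), it is a step function with at most $M/2$ terms and at most $N$ constraints per term. Both limits, as well as $f(\bz)$, are values which $f$ takes on open subsets of $Q'$. So $|f(\bz)|\le1$, and the difference is bounded by $2$.

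Apply this to each $f_i/A$ for $k=\lfloor\log_2S\rfloor+1\le2\log S$ rounds, as in the previous proof. The result has at most $2kS$ constraints per term and weight at most $A\cdot S^{20k}$. \qed

\subsection{Proofs of Thms.~\ref{thm:main} and~\ref{thm:pieces}}\label{sub:main}

\subsubsection{The Distribution}

Let $\kappa=d^{-5}$ and $\Delta=d^{-45}$. On $[-1,1]$, let $\phi=\one_{[-\kappa,0]}-\one_{(0,\kappa]}$, and let $\Pi\phi$ be its orthogonal projection onto the polynomials of degree less than $d$. The Legendre polynomials satisfy $|P_i|\le1$ and $|P_i'|\le i^2$ on $[-1,1]$. So $|\int\phi P_i|\le i^2\kappa^2$, and
\[
|\Pi\phi|\le\sum_{i<d}\big(i+\tfrac12\big)i^2\kappa^2\le\kappa/d .
\]
Define $\psi(1+\Delta s)=\phi(s)-\Pi\phi(s)$ for $|s|\le1$, and $\psi=0$ elsewhere. Then $|\psi|\le2$, and $\psi$ is orthogonal to all polynomials of degree less than $d$.

Let $\nu_0$ have density $|\psi(\norm{\bx}^2)|/Z$, where $Z$ is the normalizing constant, and let $\chi(\bx)$ be the sign of $\psi(\norm{\bx}^2)$. The distribution $\nu_0$ is supported on the shell $\Sigma=\{|\norm{\bx}^2-1|\le\Delta\}$. On this shell, the volume element in the variable $\norm{\bx}^2$ is $(1+o(1))\frac d2\vol(B)$. Since $\int|\Pi\phi|\le\frac1d\int|\phi|$, we get
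\begin{equation}\label{eq:witness}
Z=(1+o(1))\,d^{-49}\vol(B),\qquad\E_{\nu_0}[\chi\one_B]=\tfrac12+o(1).
\end{equation}
Let $\lambda$ be the uniform distribution on $K=(1+1/d)B$. Comparing densities gives $\nu_0\le3d^{49}\lambda$ and $\lambda\le2d\mu$. We set $\nu=(1-1/d)\nu_0+\mu/d$, so that $\mu/d\le\nu\le7d^{50}\mu$.

For both theorems, it suffices to find a set $U$ with
\begin{equation}\label{eq:goal}
\nu_0(U)=1-o(1)\qquad\text{and}\qquad\E_{\nu_0}[\chi F\one_U]=o(1).
\end{equation}
Indeed, Eq.~(\ref{eq:witness}) then gives $\E_{\nu_0}|F-\one_B|\ge\frac12-o(1)$, so the error under $\nu$ is at least $\frac14-o(1)$.

\subsubsection{Networks of Moderate Weight}

Fix a tiling of $\R^d$ by cubes of diameter $d^{-2}$, and call those that meet $\Sigma$ the \emph{grid cubes}. They lie in $K$, and there are at most $d^{3d}$ of them.

\begin{lemma}\label{lem:corr}
Let $F$ have weight $V$ and at most $N$ constraints per term, where $d\le N\le\exp(d^{3/4})$. For every union $\mathcal G$ of grid cubes,
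\[
\big|\E_{\nu_0}[\chi F\one_{\mathcal G}]\big|\le V\exp\Big(-\frac{d\log^2d}{16\log N}\Big).
\]
\end{lemma}

\begin{proof}
Let $p=\lfloor d\log d/(4\log N)\rfloor\le d/4$, $\delta=d^{-21}$ and $\rho=\delta/100$. Let $\psi_0=\psi$ and $\psi_{j+1}(s)=\int_{-\infty}^s\psi_j$. By the orthogonality of $\psi$, for $j\le p$ the function $\psi_j$ vanishes outside $[1-\Delta,1+\Delta]$, and $|\psi_j|\le2(2\Delta)^j$.

Let $\Sigma_j\subset\mathbb C^d$ be the set of points at distance less than $(1-j/d)\rho$ from $\Sigma$. For a closed polyhedron $G$, with the Lebesgue measure of its affine hull, define
\[
v(G)=\vol\{\bx\in G:\norm{\bx}^2\le1+\Delta\},\qquad E_j(G)=\sup_W\Big|\int_G\psi_j(\norm{\bx}^2)\,W(\bx)\,d\bx\Big|,
\]
where $W$ ranges over the holomorphic functions on $\Sigma_j$ with $|W|\le1$. Clearly $E_j(G)\le2(2\Delta)^jv(G)$. We claim that if $j\le p$, $\dim G\ge d-j$, and $G$ has fewer than $N^2$ facets, then
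\begin{equation}\label{eq:induct}
E_j(G)\le2(2\Delta)^j\Big(d^{\,j-p}\,v(G)+N^{2(p-j)}d^{-5d}\Big).
\end{equation}
This is clear for $j=p$, and we use downward induction. Let $\bz$ be the point of $G$ closest to the origin.

Suppose first that $\norm{\bz}^2\ge1-\delta$. Every $\bx$ counted by $v(G)$ has $\norm{\bx-\bz}^2\le\norm{\bx}^2-\norm{\bz}^2\le2\delta$. So $v(G)\le(d^{-10})^{\dim G}\le d^{-5d}$, and Eq.~(\ref{eq:induct}) follows.

Otherwise, consider the polynomial $D(\bx)=2\sum_ix_i(x_i-z_i)$. On $\Sigma$ it equals $\norm{\bx}^2-\norm{\bz}^2+\norm{\bx-\bz}^2\ge\delta/2$, so $|D|\ge\delta/4$ on $\Sigma_0$. The vector field $\psi_{j+1}(\norm{\bx}^2)\frac WD\,(\bx-\bz)$ is Lipschitz, compactly supported and tangent to $G$. Its divergence in $G$ is
\[
\psi_j(\norm{\bx}^2)\,W+\psi_{j+1}(\norm{\bx}^2)\Big(\dim G\cdot\frac WD+\sum_i(x_i-z_i)\,\partial_i\frac WD\Big).
\]
By Cauchy's estimate, the last bracket is bounded on $\Sigma_{j+1}$ by $\frac4\delta\big(d+\frac{3d}\rho\big)\le a$, where $a=1300d^{43}$. Also $|W/D|\le a/d$. The divergence theorem therefore gives
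\[
E_j(G)\le a\Big(E_{j+1}(G)+\sum_H\frac{h_H}d\,E_{j+1}(H)\Big).
\]
Here $H$ runs over the facets of $G$ which meet $\Sigma$, and $h_H\le3$ is the distance from $\bz$ to the affine hull of $H$. The pyramids with apex $\bz$ over the sets $H\cap\{\norm{\bx}^2\le1+\Delta\}$ have disjoint interiors, so $\sum_Hh_Hv(H)\le d\,v(G)$. Each $H$ also has fewer than $N^2$ facets. By the induction hypothesis,
\[
E_j(G)\le2(2\Delta)^j\cdot2a\Delta\Big(2d^{\,j+1-p}\,v(G)+N^{2(p-j)}d^{-5d}\Big).
\]
Since $4a\Delta\le1/d$, this proves Eq.~(\ref{eq:induct}).

Now take a term $L\cdot\one_P$ of $F$. Apply Eq.~(\ref{eq:induct}) with $j=0$ and $W=L/\onorm{L}$ to the intersection of $P$ with each cube of $\mathcal G$. It has at most $N+2d<N^2$ facets. Using $N^{2p}\le d^{d/2}$ and $\vol(B)\ge d^{-d/2}$, the total is at most
\[
2\onorm{L}\big(2d^{-p}\vol(B)+d^{3d}\,d^{d/2}\,d^{-5d}\big)\le6\onorm{L}\,d^{-p}\vol(B).
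\]
Dividing by $Z$ and summing over the terms gives $Vd^{50-p}\le Vd^{-p/2}$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pieces}]
By Thm.~\ref{thm:exact} with $S=\exp(d^{1/3})$, we may assume that $F$ has weight at most $\exp(41d^{2/3})$ and at most $\exp(2d^{1/3})$ constraints per term. Let $U$ be the union of all grid cubes. Lemma~\ref{lem:corr} bounds the expectation in Eq.~(\ref{eq:goal}) by $\exp(41d^{2/3}-d^{2/3}\log^2d/32)=o(1)$.
\end{proof}

\subsubsection{Deleting Tiny Convex Sets}

\begin{lemma}\label{lem:thin}
Let $A\subseteq K$ be convex and $0<\omega\le1$. Either $A$ lies in a slab of width $\omega$, or
\[
\vol(A+d^{-2}B)\le e\,\lambda(A)^\alpha\,\vol(K),\qquad\text{where }\ \alpha=\frac{\log d}{\log(d/\omega)} .
\]
\end{lemma}

\begin{proof}
The minimal width of a convex body is at most $2\sqrt{d+1}$ times its inradius \citep{steinhagen1922}. So if $A$ lies in no such slab, it contains a ball of radius $r=\omega/d$. By Steiner's formula, $q(s)=\vol(A+sB)$ is a polynomial with non-negative coefficients. The set $A+\frac rdB$ lies in a copy of $A$ dilated by $1+1/d$, so $q(r/d)\le e\,\vol(A)$. Similarly, $q(1/d)\le e\,\vol(K)$. Since $d^{-2}=(r/d)^\alpha(1/d)^{1-\alpha}$, H\"older's inequality gives $q(d^{-2})\le q(r/d)^\alpha\,q(1/d)^{1-\alpha}$.
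\end{proof}

The thin slabs may be numerous enough to meet every grid cube, so we cancel them by inclusion--exclusion. Truncating the expansion fails at points which lie in many slabs. The next lemma shows that almost all such points are caught by a smaller family of wider slabs.

\begin{lemma}\label{lem:mask}
There is a universal constant $C$ with the following property. Let $n\ge d$ and $h\ge1$ be integers, and consider at most $n$ slabs of width at most $\exp(-C\log^4n)$. Then there are a set $Y$ containing them, with $\lambda(Y)\le1/n$, and a step function $w$ with
\[
\E_\lambda\big|w-\one_{K\setminus Y}\big|\le e^{-h},
\]
such that $w$ has weight at most $\exp(Ch\log^3n)$ and at most $Ch\log^2n$ constraints per term.
\end{lemma}

\begin{proof}
Let $m=\lfloor\log_2n\rfloor$, $D=h(m+1)+1$ and $\Lambda=\exp(C'\log^3n)$, where $C'$ is a large constant. Put $s_i=(3d\Lambda)^i\exp(-C\log^4n)$. Let $T_{j,i}$ be the set of points of $K$ within distance $s_i$ of the middle hyperplane of slab $j$. We construct families of indices $\mathcal J_0\supseteq\dots\supseteq\mathcal J_m$, where $\mathcal J_0$ contains all the slabs. Let $Z_i(\bx)$ be the number of $j\in\mathcal J_i$ with $\bx\in T_{j,i}$.

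Suppose that $\mathcal J_i$ is given and $i<m$. A \emph{tube of length $l$} is obtained from $K$ by intersecting it successively with $l$ of the sets $T_{j,i}$, $j\in\mathcal J_i$, in such a way that each intersection divides the volume by at least $\Lambda$. Let $X_i$ be the union of the tubes of length $h$ and the tubes of volume zero. Then $\lambda(X_i)\le(n/\Lambda)^h$.

For a tube $T$, let $A(T)=\{j\in\mathcal J_i:T\subseteq T_{j,i+1}\}$. Take $\bx\in K\setminus X_i$, and let $T$ be a longest tube containing $\bx$. Its length is less than $h$. If $j\in\mathcal J_i$ and $\bx\in T_{j,i}$, then $\lambda(T\cap T_{j,i})>\lambda(T)/\Lambda$, so $j\in A(T)$ by Lemma~\ref{lem:tools}(a). Thus $|A(T)|\ge Z_i(\bx)$, and $\bx\in T_{j,i+1}$ for all $j\in A(T)$.

There are at most $n^h\le2^{D-1}$ tubes of length less than $h$. Under a random 2-coloring of $\mathcal J_i$, a set with more than $D$ elements is monochromatic with probability at most $2^{-D}$. So in some coloring, both colors appear in $A(T)$ for every such tube with $|A(T)|>D$. Let $\mathcal J_{i+1}$ be the smaller color class. We have shown that
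\[
\bx\in K\setminus X_i\ \text{ and }\ Z_i(\bx)>D\quad\Longrightarrow\quad Z_{i+1}(\bx)\ge1 .
\]
The families halve at each step, so $Z_m\le1$. Now define
\[
Y=\bigcup_{i=0}^m\{Z_i\ge1\},\qquad w=\prod_{i=0}^m\ \sum_{l=0}^D(-1)^l\binom{Z_i}l,
\]
and add to $Y$ the parts of the slabs outside $K$. On $K\setminus Y$ we have $w=1$. If $\bx\in K\cap Y$ lies in no $X_i$, take the largest $i$ with $Z_i(\bx)\ge1$. Then $Z_i(\bx)\le D$, so the $i$-th factor vanishes and $w(\bx)=0$.

Each $\binom{Z_i}l$ is a sum of indicators of intersections of $l$ slabs. So on $K$, the function $w$ is a step function with at most $2D(m+1)$ constraints per term, and with weight at most $V=(n+1)^{D(m+1)}=\exp(O(h\log^3n))$. Its error is at most $(V+1)\,m\,(n/\Lambda)^h$, which is below $e^{-h}$ if $C'$ is large. Finally, Lemma~\ref{lem:tools}(a) gives $\lambda(Y)\le3dns_m$, which is at most $1/n$ if $C$ is large compared to $C'$.
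\end{proof}

\subsubsection{Arbitrary Weights}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $c=1/300$, and set
\[
S=\lfloor d^{\,c\log d/\log\log d}\rfloor,\quad t=\lceil d^{1/20}\rceil,\quad k=\Big\lfloor\frac{\log d}{12\log\log d}\Big\rfloor,\quad n=S^{10tk},\quad\sigma=\exp(-\log^6n).
\]
For large $d$ we have $S\ge d$, $t^k>S$, $(30\log S)^k\le d^{1/4}$, and $d^{60}\le n\le\exp(d^{1/19})$.

Let $F$ have size at most $S$. We may assume that its error under $\nu$ is at most $1/4$. Since $\nu\ge\mu/d$, this implies $\E_\mu F^2\le d$. Thm.~\ref{thm:reduce} gives a network $F'$ with at most $2kS$ constraints per term and weight at most
\[
V=\exp\big(16\,d^{1/4}\log^6n\big).
\]
On $K$, it equals $F$ outside at most $n$ convex subsets of $K$, each of $\lambda$-measure at most $2d\sigma$.

Apply Lemma~\ref{lem:thin} to these sets, with $\omega=\exp(-C\log^4n)$ and $C$ as in Lemma~\ref{lem:mask}. If such a set $A$ lies in no slab of width $\omega$, then
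\[
\lambda(A+d^{-2}B)\le\exp(-\Omega(\log^2n))\le n^{-2}.
\]
Let $\mathcal G$ be the union of the grid cubes which meet none of these sets. Then $\lambda(\Sigma\setminus\mathcal G)\le1/n$.

The other sets lie in slabs of width $\omega$. Apply Lemma~\ref{lem:mask} to these slabs with $h=\lceil\log V+50\log d\rceil$, obtaining $Y$ and $w$. Let $U=\mathcal G\setminus Y$. Then $F=F'$ on $U$, and $\nu_0(U)\ge1-6d^{49}/n=1-o(1)$. Since $|F'|\le V$ on $\Omega$,
\[
\big|\E_{\nu_0}[\chi F\one_U]\big|\ \le\ \big|\E_{\nu_0}[\chi F'w\one_{\mathcal G}]\big|+3d^{49}Ve^{-h},
\]
and the last summand is at most $3/d$. The product $F'w$ is a polyhedral network of weight at most
\[
V\exp(Ch\log^3n)=\exp\big(O(d^{1/4}\log^9n)\big)\le\exp(d^{3/4}),
\]
with at most $2kS+Ch\log^2n\le\exp(\log^2d)$ constraints per term. By Lemma~\ref{lem:corr}, the first summand is at most $\exp(d^{3/4}-d/16)$. This proves Eq.~(\ref{eq:goal}), and hence the bound under $\nu$. The bound under $\mu$ follows from $\nu\le7d^{50}\mu$.
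\end{proof}

\end{document}
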